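# Sharp Rates for Sparse Signal Recovery with Poisson Statistics: A Cube-Root Law for Constrained Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative sparse vector is to be recovered from Poisson counts whose means are affine in that vector. Rohban, Motamedvaziri and Saligrama stated an error bound for the $\ell_1$-constrained maximum likelihood (ML) decoder under the restricted eigenvalue condition. Their bound diverges when any Poisson rate approaches zero, and it omits a logarithm of the dimension that we show to be necessary. We prove a bound that holds for arbitrary rates and at every confidence level. In the high-dimensional regime we prove a lower bound for the same decoder that matches it in all parameters, up to universal constants. For fixed sparsity and amplitude, the worst-case error is of order $(\log p/n)^{1/3}$, whereas the minimax error is of order $(\log p/n)^{1/2}$. The decoder is therefore not minimax optimal when the rates are heterogeneous. Adding a constant to the counts and the rates gives a convex program that is minimax optimal, up to a factor depending only on the restricted eigenvalue.

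## I. Introduction

Photon counts and traffic counts are often modeled as independent variables
$$y_i\sim\operatorname{Poisson}(\lambda_{0,i}+a_i^\top w^\star),\qquad i=1,\dots,n.$$
The background rates $\lambda_{0,i}$ and the sensing matrix $A=[a_1,\dots,a_n]^\top$ are known. The signal $w^\star\in\mathbb R_+^p$ is $k$-sparse and has known amplitude $s=\|w^\star\|_1$.

Rohban, Motamedvaziri and Saligrama [1] studied the decoder $\widehat w$ that maximizes the likelihood subject to $w\ge0$ and $\|w\|_1\le s$. Suppose $A$ has entries in $(0,1]$ and restricted eigenvalue (RE) constant $\gamma$. Their Theorem 1 asserts that, with probability at least $1-\zeta$,
$$\|\widehat w-w^\star\|_2\le\frac{54\lambda_{\max}}{\gamma}\Big(3+\log\frac{\lambda_{\max}}{\lambda_{\min}}\Big)\sqrt{\frac{k\log(2/\zeta)}{\overline\lambda_h\,n}}.\tag{1}$$
Here $\lambda_{\max}$ bounds the feasible rates, $\lambda_{\min}$ is the smallest true rate, and $\overline\lambda_h$ is the harmonic mean of the true rates. The level $\zeta$ must exceed a threshold that depends on $\lambda_{\min}$. They compare (1) with a minimax lower bound in the case where all rates are of the same order.

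We determine the worst-case error of this decoder without assuming that the rates are comparable. For example, take zero background, a small constant $\gamma$, $p\ge n^2$, $n\gtrsim k\log p$ and $ns\gtrsim k^2\log p$. Over problems with $\overline\lambda_h\ge h$, where $0\le h\le s/4$, our results give
$$\sup\mathbb E\|\widehat w-w^\star\|_2^2\asymp\min\Big\{\frac{s^2k\log p}{hn},\ \Big(\frac{s^2\sqrt k\,\log p}{n}\Big)^{2/3},\ s\Big\}.\tag{2}$$
The minimax risk over the same problems is of order $sk\log p/n$.

**Dependence on Weak Rates:** The first term of (2) shows that the harmonic mean in (1) reflects a real loss. The other two terms show that this loss saturates. The likelihood gives large weight to sensors with weak rates, and the decoder can gain by fitting their noise with many inactive columns. The $\ell_1$ constraint forces it to take the required mass from the true support.

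Section II fixes the notation, Section III states the results, and Section IV concludes. All proofs are in Section V.

### A. Related Work

Poisson compressed sensing under flux constraints was studied in [2], [3] through complexity-penalized likelihoods, and in [4] through the LASSO. The designs in those papers keep the rates bounded away from zero.

Hunt et al. [5] analyze a weighted LASSO that allows small rates. Under their version of the RE condition, their bound in the present setting is at most of order $k\gamma^{-2}(\lambda_{\max}\log p/n+\log^2p/n^2)$ in squared error, and it can be smaller on particular instances. It does not cover the ML decoder. Corollary 1 improves this worst-case guarantee by removing the second term and replacing $\log p$ with $\log(e+\gamma p/k)$.

The closest likelihood analysis is that of Dalalyan and Sebbar [6] for sparse mixture weights. Their $\ell_2$ bound grows as the cube of the ratio between upper and lower bounds on the mixture components, and they leave open a tight treatment of vanishing components. Compton et al. [7] remove ratio assumptions in mixture density estimation, using other estimators and with rates linear in the size of the dictionary.

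Constrained ML is known to be suboptimal in some Gaussian problems [8], [9]. An extra dependence on the RE constant is also known for efficient Gaussian regression methods [10]. We know of no earlier cube-root bound, upper or lower, for the present problem.

Our upper bound builds on Maurey's sampling argument, in the form used for penalized likelihood by Barron, Huang, Li and Luo [11], and on the midpoint device for convex models [12]. The ingredient we add is a small, sensor-dependent increase of the rounded rates, which removes all dependence on $\lambda_{\min}$. Our lower bound compares likelihood gains at two radii, as in [8].

### B. Applications

In the eMarketing model of [1], a site with little direct traffic and few links from effective advertisers is a sensor with a weak rate. Nearly dark detectors play the same role in imaging. Theorem 1 covers such sensors, including those with rate zero.

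## II. Definitions and Problem Setup

We write $c,C,C_0,\dots$ for positive universal constants, and $\asymp$ for equality up to such constants. Let $\lambda_i(w)=\lambda_{0,i}+a_i^\top w$ and $\lambda_i=\lambda_i(w^\star)$. Let $\overline\lambda_h=(\frac1n\sum_i1/\lambda_i)^{-1}$, which is zero if some rate vanishes.

**Definition 1 (RE condition, as in [1]).** The matrix $A$ satisfies $\mathrm{RE}(k,\gamma)$ if $\|Au\|_2^2\ge\gamma n\|u\|_2^2$ whenever $\|u_{S^c}\|_1\le\|u_S\|_1$ for some set $S$ with $|S|\le k$.

**Problem Class:** Fix $n,p,k$, positive numbers $s,\gamma,\Lambda$, and $h\ge0$. The class $\mathcal P$ consists of all instances $(A,\lambda_0,w^\star)$ such that

- $A\in[0,1]^{n\times p}$ satisfies $\mathrm{RE}(k,\gamma)$;
- $w^\star\ge0$, $\|w^\star\|_0\le k$ and $\|w^\star\|_1=s$;
- $0\le\lambda_{0,i}\le\Lambda-s$ for all $i$, and $\overline\lambda_h\ge h$.

Thus $\Lambda$ plays the role of $\lambda_{\max}$. If $\mathcal P$ is nonempty, then $\gamma\le1$ and $s,h\le\Lambda$. A general entry bound $a$ reduces to this case by passing to $(A/a,\,aw^\star,\,as,\,\gamma/a^2)$.

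**Likelihood Function:** With $0\log0=0$, put
$$\ell(w)=\sum_{i=1}^n\big[y_i\log\lambda_i(w)-\lambda_i(w)\big],\qquad\mathcal W=\{w\ge0:\|w\|_1\le s\}.$$
The decoder $\widehat w$ is any measurable maximizer of the concave function $\ell$ over $\mathcal W$.

**Definition 2 (Effective dimension).** For $r>0$ let $L_r=\log(e+p/r)$ and
$$\psi(r)=\min\Big\{\frac{k\Lambda L_r}{\gamma h},\ \Big(\frac{nk\Lambda L_r^2}{\gamma}\Big)^{1/3},\ s\sqrt{\frac{nL_r}{h+s}}\Big\},$$
where the first entry is infinite if $h=0$. The function $\psi$ is positive, continuous and decreasing, so the equation $D=\min\{\psi(D),n\}$ has a unique solution $D$. Set
$$\mathcal E=\min\Big\{s^2,\ \frac{\Lambda D}{\gamma n}\Big\}.$$

## III. Main Results

### A. Upper Bound on $\ell_2$ Error

**Theorem 1.** *For every instance in $\mathcal P$ and every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\|\widehat w-w^\star\|_2\le200\sqrt{\frac{\Lambda\,(D+\log(1/\zeta))}{\gamma n}}.\tag{3}$$
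*Moreover, $\mathbb E\|\widehat w-w^\star\|_2^2\le C\mathcal E$, and*
$$D\le\min\Big\{\frac{k\Lambda L_k}{\gamma h},\ \Big(\frac{nk\Lambda L_k^2}{\gamma}\Big)^{1/3},\ n\Big\}.\tag{4}$$

**Comparison with (1):** Taking $h=\overline\lambda_h$ in the first entry of (4) bounds the error by
$$\frac{200\Lambda}{\gamma}\sqrt{\frac{kL_k+\log(1/\zeta)}{\overline\lambda_h\,n}}.$$
The quantity $\lambda_{\min}$ does not appear, $\zeta$ is unrestricted, and $\log(1/\zeta)$ is no longer multiplied by $k$. The factor $L_k$ is discussed after Theorem 3. The second entry of (4) gives, at fixed confidence, an error of order
$$\Big(\frac{\Lambda^2\sqrt k\,L_k}{\gamma^2n}\Big)^{1/3},$$
however small the rates are.

**Other Distributions:** The proof uses only that the $y_i$ are independent and nonnegative, and that
$$\mathbb Ee^{\theta y_i}\le\exp\big(\lambda_i(e^\theta-1)\big)\quad\text{for all }\theta\in\mathbb R.\tag{5}$$

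**Brief Proof Outline:** Moving $\ell_1$ mass $M$ can gain at most about $M\sqrt{nL_D/(h+M)}$ in log-likelihood by fitting noise. We show this by rounding to a lattice and taking a union bound. By the RE condition, the move costs at least about $\gamma nM^2/(k\Lambda)$. The two quantities balance at the value $D$.

### B. Tightness of the Error Bound

The lower bounds hold in the high-dimensional range
$$k\ge2,\qquad C_0kL_k\le n\le p,\qquad\frac{4kL_k}{n}\le\gamma\le\frac1{800},\qquad0<s\le\Lambda,\qquad0\le h\le\frac\Lambda4.\tag{6}$$

**Theorem 2.** *Under (6), there is an instance in $\mathcal P$, with all entries of $A$ positive, for which*
$$\Pr\big(\|\widehat w-w^\star\|_2^2\ge c\,\mathcal E\big)\ge\tfrac1{32}.$$
*Consequently $\sup_{\mathcal P}\mathbb E\|\widehat w-w^\star\|_2^2\asymp\mathcal E$.*

**Special Cases:** Assume (6) with $\Lambda=s$, $\gamma=1/800$, $p\ge n^2$ and $ns\ge800k^2L_k$. Then $1\le D\le n$, so $L_D\asymp\log p$. The third entry of $\psi$ and the cap $s^2$ are inactive up to constants, and we obtain (2).

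For $h=0$ and fixed $k$ and $s$, the worst-case root mean squared error is therefore of order $(\log p/n)^{1/3}$. For $h=0$ and $s\ge n^2$ it is of order $\sqrt s$, whatever the number of measurements.

**Brief Proof Outline:** About half of the sensors are bright and ensure the RE condition. The others have a weak common rate. On these, the inactive columns carry signed Hadamard patterns, and choosing the signs to follow the noise raises the log-likelihood by order $D$. The lemma behind Theorem 1 shows that no point near $w^\star$ gains as much.

### C. Minimax Mean Squared Error

Let $\mathcal R^\star=\inf_{\widetilde w}\sup_{\mathcal P}\mathbb E\|\widetilde w-w^\star\|_2^2$, where $\widetilde w$ may use $y$, $A$, $\lambda_0$ and the parameters of the class. The next theorem provides the benchmark. Its proof adapts standard packing and covering arguments (compare [3], [13]).

**Theorem 3.** *Under (6),*
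$$c\max_{1\le j<k}\min\Big\{\frac{s^2}j,\ \frac{\Lambda jL_j}{\gamma n}\Big\}\le\mathcal R^\star\le C\,\frac{\Lambda kL_k}{\gamma n}.$$
*In particular, $\mathcal R^\star\asymp\Lambda kL_k/(\gamma n)$ if $\gamma ns^2\ge k^2\Lambda L_k$.*

These bounds do not involve $h$. The loss caused by weak rates is thus a property of the ML decoder.

**The Logarithm Is Necessary:** Take $k=2$, $s=\Lambda=1$, $\gamma=1/800$ and $p=n^2$. Lemma 4 gives instances with all rates in $[1/4,3/4]$ such that any decoder has error at least $c\sqrt{\log n/n}$, with probability at least $1/2$, on one of them. Bound (1) with $\zeta=1/4$ would give $O(n^{-1/2})$. Hence (1) cannot hold as stated. The gap is in Lemma 5 of [1], which applies Bernstein's inequality to the uncentered sum $\sum_i|y_i-\lambda_i|$.

**A Convex Optimal Decoder:** Define
$$\widehat w_{\rm sh}\in\arg\max_{w\in\mathcal W}\sum_{i=1}^n\big[(y_i+\Lambda)\log(\lambda_i(w)+\Lambda)-\lambda_i(w)\big].$$
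One may take $\Lambda=\max_i\lambda_{0,i}+s$, so this decoder needs no more information than $\widehat w$. Shifted Poisson likelihoods have been used in tomography to model precorrected data [14].

**Corollary 1.** *For every instance in $\mathcal P$ and every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\|\widehat w_{\rm sh}-w^\star\|_2\le400\sqrt{\frac{\Lambda}{\gamma n}\Big(\frac k\gamma\log\Big(e+\frac{\gamma p}k\Big)+\log\frac1\zeta\Big)}.$$
*Throughout the range (6), $\sup_{\mathcal P}\mathbb E\|\widehat w_{\rm sh}-w^\star\|_2^2\le C\mathcal R^\star/\gamma$.*

## IV. Conclusions

In the range (6), the worst-case risk of the $\ell_1$-constrained ML decoder is $\mathcal E$ up to universal constants. The decoder remains consistent when rates vanish, but it can lose a power of $n$ against the minimax rate. Shifting the likelihood removes this loss.

Two questions remain when $\gamma$ is small. The estimator attaining the upper bound in Theorem 3 is not computationally efficient. Also, for $\gamma ns^2<k^2\Lambda L_k$ we have determined $\mathcal R^\star$ only up to a factor of order $1/\gamma$.

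## V. Appendix

### A. Definitions

Put
$$\overline M_r=\sqrt{\frac{k\Lambda r}{\gamma n}},\qquad M_r=\min\{s,\overline M_r\},\qquad f(M)=\frac{M^2}{h+M},\qquad\Phi(r)=nL_rf(M_r).$$
The functions $f$ and $r\mapsto rL_r$ are increasing, and $\theta^2f(M)\le f(\theta M)\le\theta f(M)$ for $0<\theta\le1$.

Let $\Psi(r)=nL_r\min\{\overline M_r^2/h,\ \overline M_r,\ f(s)\}$. Then $\Psi/2\le\Phi\le\Psi$. Comparing the three entries one by one shows that $r^2-\Psi(r)$ has the same sign as $r-\psi(r)$. Hence, if $D=\psi(D)$,
$$\Phi(r)\le r^2\ \text{ for all }r\ge D,\qquad\Phi(D)\ge D^2/2.\tag{7}$$
Since $h+M_r\le2\Lambda$ and $\gamma\le1$, it follows in that case that
$$r\ge D\ \text{ and }\ M_r=\overline M_r\quad\Longrightarrow\quad r\ge kL_r/2.\tag{8}$$

Define
$$H(w)=\sum_i\big(\sqrt{\lambda_i(w)}-\sqrt{\lambda_i}\big)^2,\qquad F(\nu)=\sum_{i:\lambda_i>0}\Big[\frac{y_i}2\log\frac{\nu_i}{\lambda_i}-\sqrt{\lambda_i\nu_i}+\lambda_i\Big].$$
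Almost surely $y_i=0$ whenever $\lambda_i=0$, so
$$\ell(w)-\ell(w^\star)+H(w)=2F(\lambda(w)).\tag{9}$$
By (5), $\mathbb Ee^{F(\nu)}\le1$ for every fixed positive vector $\nu$.

Finally, $e_j$ is the $j$th unit vector, and $\bar e_T=|T|^{-1}\sum_{j\in T}e_j$.

### B. Proof of Theorem 1

We use Lemmas 1 and 2 below. Let $t=\log(1/\zeta)$.

*Case $D=\psi(D)$.* Set
$$r=D+t,\qquad\epsilon=100\sqrt{\frac{\Lambda r}{\gamma n}},\qquad M=200M_r,\qquad m=\frac{200r}{L_r}.$$
By (8), either $m\ge k$ or $M\ge s$, so Lemma 2 applies. By (7), $nf(M)\le200^2r^2/L_r$. The right side of (10) is therefore at most $1600r+800r+6r=2406r$.

Work on the event of Lemma 2, and suppose that $\|\widehat w-w^\star\|_2>2\epsilon$. Choose $\theta<1/2$ so that $w=w^\star+\theta(\widehat w-w^\star)$ satisfies $\|w-w^\star\|_2=\epsilon$. Then $w\ge w^\star/2$, and $\ell(w)\ge\ell(w^\star)$ by concavity. Using Lemma 1,
$$\|w-w^\star\|_1\le\min\{s,2\sqrt k\,\epsilon\}\le M,\qquad H(w)\ge\frac{\gamma n\epsilon^2}{4\Lambda}=2500r.$$
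This contradicts (10), and (3) follows.

*Case $D=n$.* For every $\nu$, the $i$th term of $F(\nu)$ is at most
$$I_i=\sup_{\theta\in\mathbb R}\big[\theta y_i-\lambda_i(e^\theta-1)\big].$$
Chernoff's bound on each tail of $y_i$ gives $\Pr(I_i>x)\le2e^{-x}$, so $\mathbb Ee^{I_i/2}\le3$. By Markov's inequality, $\sum_iI_i\le2n\log3+2t$ with probability at least $1-\zeta$. On this event (9) gives $H(\widehat w)\le5(n+t)$, and Lemma 1 yields (3).

*Mean squared error.* We always have $\|\widehat w-w^\star\|_2^2\le2s^2$. If $D\ge1/2$, the claim follows from this and integration of (3). If $D<1/2$, then $D=\psi(D)$, and (8) forces $M_D=s$. Thus $ns^2/(2\Lambda)\le\Phi(D)\le D$, so $s^2\le2\mathcal E$.

*Proof of (4).* If $D\ge k$, use $L_D\le L_k$. If $D<k$, the first entry of (4) is at least $k>D$. For the second entry, the third entry of $\psi$ gives $D^3\le nsDL_D\le n\Lambda kL_k$. ∎

**Lemma 1.** *For $w\in\mathcal W$ and $u=w-w^\star$,*
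$$\|u\|_1\le2\sqrt{\|w^\star\|_0}\,\|u\|_2,\qquad\gamma n\|u\|_2^2\le\|Au\|_2^2\le4\Lambda H(w).$$

*Proof.* Let $S$ be the support of $w^\star$. As in [1],
$$\|u_{S^c}\|_1=\|w_{S^c}\|_1\le s-\|w_S\|_1\le\|u_S\|_1.$$
The first two inequalities follow from Cauchy–Schwarz and the RE condition. The last holds because $(\sqrt{\lambda_i(w)}+\sqrt{\lambda_i})^2\le4\Lambda$. ∎

**Lemma 2.** *Let $M,m,r>0$, and suppose that $m\ge\|w^\star\|_0$ or $M\ge s$. With probability at least $1-\zeta$, every $w\ge w^\star/2$ with $\|w-w^\star\|_1\le M$ satisfies*
$$\ell(w)-\ell(w^\star)+H(w)\le\frac{8nf(M)}m+4mL_r+4r+2\log\frac1\zeta.\tag{10}$$

*Proof.* By (9), only indices with $\lambda_i>0$ need be considered. Let
$$\beta=\frac Mm,\qquad b_i=\beta\min\Big\{1,\frac{4M}{\lambda_i}\Big\},\qquad\Gamma=\frac{w^\star}2+\beta\,\mathbb Z_{\ge0}^p.$$
We have $b_i\le5\beta M/(\lambda_i+M)$, and therefore
$$\sum_ib_i\le\frac{5\beta nM}{h+M}=\frac{5nf(M)}m.\tag{11}$$
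This is immediate if $h=0$. Otherwise it follows from Jensen's inequality for the concave increasing function $x/(1+Mx)$ at the points $1/\lambda_i$.

Let $v$ be the coordinatewise largest point of $\Gamma$ with $v\le w^\star$. By hypothesis,
$$\|v-w^\star\|_1\le\min\{\beta\|w^\star\|_0,\ s/2\}\le M.$$

*Step 1: union bound.* Since $e^{L_r}-1\ge p/r$,
$$\sum_{z\in\Gamma}e^{-L_r\|z-v\|_1/\beta}\le\Big(1+\frac2{e^{L_r}-1}\Big)^p\le e^{2r}.$$
Because $\mathbb Ee^{F(\nu)}\le1$, with probability at least $1-\zeta$ we have
$$F(\lambda(z)+b)\le\frac{L_r}\beta\|z-v\|_1+2r+\log\frac1\zeta\quad\text{for all }z\in\Gamma.\tag{12}$$
Fix data for which (12) holds.

*Step 2: rounding.* Fix $w$ as in the statement, so that $\|w-v\|_1\le2M$. Let $\underline w$ be the largest point of $\Gamma$ with $\underline w\le w$. Set $z_j=\underline w_j+\beta\varepsilon_j$, where the $\varepsilon_j$ are independent Bernoulli variables with means $\pi_j=(w_j-\underline w_j)/\beta$. In the rest of this proof, expectations are over $\varepsilon$ only.

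We have $\mathbb Ez=w$. Since $v_j$ is a lattice value, it does not lie strictly between $\underline w_j$ and $\underline w_j+\beta$. Hence
$$\mathbb E|z_j-v_j|=|w_j-v_j|,\qquad\operatorname{Var}z_j\le\beta^2\min\{\pi_j,1-\pi_j\}\le\beta|w_j-v_j|.$$
Fix $i$, and write $X=\lambda_i(z)$ and $\mu=\mathbb EX=\lambda_i(w)$. The entries of $A$ lie in $[0,1]$, so $X\ge\lambda_i/2$ and $\operatorname{Var}X\le2\beta M$.

*Step 3: the increase $b_i$ compensates for rounding.* We claim that
$$\mathbb E\frac1{X+b_i}\le\frac1\mu.\tag{13}$$

Suppose first that $b_i=\beta$. Write $X=x_0+\sum_j\alpha_j\varepsilon_j$, with $x_0=\lambda_i(\underline w)>0$ and $\alpha_j=\beta a_{ij}\le\beta$. Let $X^{(j)}=X-\alpha_j\varepsilon_j$. This variable is independent of $\varepsilon_j$, and $X^{(j)}+\alpha_j\le X+\beta$. Thus
$$1=\mathbb E\frac XX=x_0\,\mathbb E\frac1X+\sum_j\alpha_j\pi_j\,\mathbb E\frac1{X^{(j)}+\alpha_j}\ge\mu\,\mathbb E\frac1{X+\beta}.$$

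Otherwise $b_i=4\beta M/\lambda_i$, and so $\mathbb E[(X-\mu)^2/(X+b_i)]\le b_i$. Then
$$\mathbb E\frac1{X+b_i}=\frac1{\mu+b_i}+\frac1{(\mu+b_i)^2}\,\mathbb E\frac{(X-\mu)^2}{X+b_i}\le\frac{\mu+2b_i}{(\mu+b_i)^2}\le\frac1\mu.$$
This proves (13).

*Step 4: averaging.* By (13) and Jensen's inequality, $\mathbb E\log(X+b_i)\ge\log\mu$. Since $\mu\ge\lambda_i/2$, we also have
$$\mathbb E\sqrt{\lambda_i(X+b_i)}\le\sqrt{\lambda_i(\mu+b_i)}\le\sqrt{\lambda_i\mu}+b_i/\sqrt2.$$
As $y_i\ge0$, summing over $i$ gives
$$F(\lambda(w))\le\mathbb EF(\lambda(z)+b)+\frac1{\sqrt2}\sum_ib_i.$$
By (12), the expectation on the right is at most $2mL_r+2r+\log(1/\zeta)$. Multiplying by two and using (9) and (11) gives (10). ∎

### C. Proof of Theorem 2

The upper bound on the risk is part of Theorem 1. For the lower bound we use Lemmas 3 and 4 below.

*Step 1: reductions.* We may assume $D=\psi(D)$. Indeed, suppose $D=n<\psi(n)$. At $h=\Lambda/4$ we would have $\psi(n)\le4kL_n/\gamma\le n$ by (6). By continuity we can increase $h$ until $\psi(n)=n$. This shrinks $\mathcal P$ and leaves $D$ and $\mathcal E$ unchanged.

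Put
$$L=L_D,\qquad\kappa=\frac{\gamma nM_D^2}{\Lambda D}\le k,\qquad q=\min\{k-1,\lceil\kappa\rceil\}.$$
Then $\kappa/2\le q\le\kappa+1$, so
$$\frac{M_D^2}q\ge\frac12\min\Big\{M_D^2,\frac{M_D^2}\kappa\Big\}\ge\frac{\mathcal E}2.\tag{14}$$

Let $C_1\ge32$ be a universal constant, chosen at the end. Suppose $D\le C_1qL$. Then $D\le C_1qL_q$, because either $D<q$ or $L\le L_q$. In this case Lemma 4 with $j=q$, together with (14), proves the theorem. From now on assume $D>C_1qL$.

*Step 2: the instance.* Let $K$ be the power of two in $(D/(32L),\,D/(16L)]$, and put
$$J=\lfloor L\rfloor,\qquad R=\Big\lfloor\frac n{2KJ}\Big\rfloor,\qquad M_0=\frac{M_D}4,\qquad\eta=h+M_0.$$
Since $D\le n\le p$,
$$K\ge q,\qquad\frac D{64}\le KJ\le\frac D{16},\qquad K2^J\le\frac{eD+p}{16}\le\frac p4,\qquad R\ge\frac{4n}D.$$
By (7) and the scaling property of $f$,
$$\frac{D^2}{32L}\le\frac{nM_0^2}\eta\le\frac{D^2}{4L}.$$
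Consequently,
$$R\eta\ge\frac{RM_0^2}\eta\ge K,\qquad\frac{JRM_0^2}\eta\le\frac{nM_0^2}{2K\eta}\le4D.\tag{15}$$

Let $S'=\{2,\dots,q+1\}$ and $w^\star=(s-M_0)e_1+M_0\bar e_{S'}$. Label $K2^J$ columns outside the support by pairs $(g,\sigma)\in\{1,\dots,K\}\times\{\pm1\}^J$. Let $\phi_1,\dots,\phi_K\in\{\pm1\}^K$ be the columns of a Hadamard matrix.

For each $(l,i)\in\{1,\dots,J\}\times\{1,\dots,K\}$, include $R$ identical *dark* rows. With $\alpha=(h+M_0/2)/(\Lambda-M_0)\in(0,1/2]$, these rows have

- entry $\alpha$ in column 1, and background $\alpha(\Lambda-s)$;
- entry $\frac12+\frac14\sigma_l\phi_g(i)$ in column $(g,\sigma)$;
- entry $\frac12$ in every other column.

Each dark row has rate $\alpha(\Lambda-M_0)+M_0/2=\eta$.

At least $n/2$ rows remain. Fill them with the matrix $B$ of Lemma 3, with background $\Lambda-s$. These *bright* rows have rates at least $\Lambda/4$, and they ensure $\mathrm{RE}(k,\gamma)$. All rates are at least $h$, so the instance belongs to $\mathcal P$.

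*Step 3: a feasible point with large likelihood.* Let $Y_{l,i}\sim\operatorname{Poisson}(R\eta)$ be the total count in the rows labeled $(l,i)$. Define
$$\xi_{l,g}=\sum_{i=1}^K\phi_g(i)(Y_{l,i}-R\eta),\qquad\sigma^g_l=\operatorname{sign}\xi_{l,g},\qquad T=\{(g,\sigma^g):g\le K\},$$
with $\operatorname{sign}0=1$. For a constant $\theta\in(0,1)$, let $u=\theta M_0(\bar e_T-\bar e_{S'})$ and $d=Au$. Then $w^\star+u\in\mathcal W$.

On the dark rows,
$$d_{l,i}=\frac{\theta M_0}{4K}\sum_g\sigma_l^g\phi_g(i),\qquad|d_{l,i}|\le\frac\eta4,\qquad\sum_{i=1}^Kd_{l,i}^2=\frac{\theta^2M_0^2}{16},$$
where the last identity uses orthogonality. On the bright rows, $|d_i|\le M_0/2\le\lambda_i/2$, and Lemma 3 gives
$$\sum_{\rm bright}\frac{d_i^2}{\lambda_i}\le\frac4\Lambda\cdot\frac{256\gamma n\theta^2M_0^2}q=\frac{64\theta^2\kappa D}q\le128\theta^2D.\tag{16}$$

Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain $\ell(w^\star+u)-\ell(w^\star)\ge\theta U-V$, where
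$$U=\frac{M_0}{4K\eta}\sum_{l,g}|\xi_{l,g}|,$$
$$V=\frac{\theta^2M_0^2}{16\eta^2}\sum_l\max_iY_{l,i}+\sum_{\rm bright}\frac{y_id_i^2}{\lambda_i^2}+\Big|\sum_{\rm bright}\frac{(y_i-\lambda_i)d_i}{\lambda_i}\Big|.$$

Each $\xi_{l,g}$ has mean zero, variance $v_0=KR\eta\ge1$, and fourth moment $3v_0^2+v_0\le4v_0^2$. Hölder's inequality gives $\mathbb E|\xi_{l,g}|\ge\sqrt{v_0}/2$. By Minkowski's inequality, $\mathbb EU^2\le4(\mathbb EU)^2$. By (15),
$$\mathbb EU\ge\frac J8\sqrt{\frac{KRM_0^2}\eta}\ge\frac{KJ}8\ge\frac D{512}.$$
The Paley–Zygmund inequality now gives $\Pr(U\ge D/1024)\ge1/16$.

Next, $\mathbb E\max_iY_{l,i}\le R\eta+\sqrt{KR\eta}\le2R\eta$. The vector $d$ depends only on the dark counts, so it is independent of the bright counts. Hence (15) and (16) give
$$\mathbb EV\le129\theta^2D+12\theta\sqrt D.$$
Fix a small universal $\theta$, and recall that $D>C_1$. For $C_1$ large, Markov's inequality gives $\Pr(V>\theta D/2048)\le1/64$. With $c_1=\theta/2048$, we conclude that
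$$\Pr\big(\ell(\widehat w)-\ell(w^\star)\ge c_1D\big)\ge\tfrac3{64}.\tag{17}$$

*Step 4: no nearby point gains as much.* For $\delta\in(0,1)$, apply Lemma 2 with
$$M=\delta^2M_D,\qquad m=\delta D/L,\qquad r=\delta D,\qquad\zeta=1/64.$$
Its hypothesis $m\ge q+1$ holds if $C_1\ge2/\delta$. We have $nf(M)\le\delta^2D^2/L$ and $L_r\le L\log(e/\delta)$. The right side of (10) is therefore at most $16\delta\log(e/\delta)D+9$. Choose $\delta$ small, and then $C_1$ large, so that this is less than $c_1D/2$.

With probability at least $1/32$, both (10) and the event in (17) hold. The midpoint $(\widehat w+w^\star)/2$ is at least $w^\star/2$, and by concavity it gains at least $c_1D/2$ in log-likelihood. Its $\ell_1$ distance from $w^\star$ must therefore exceed $\delta^2M_D$. By Lemma 1 and (14),
$$\|\widehat w-w^\star\|_2^2\ge\frac{\delta^4M_D^2}{4(q+1)}\ge\frac{\delta^4}{16}\,\mathcal E.\qquad∎$$

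**Lemma 3.** *Assume (6), and let $n/2\le n_1\le n$. There is $B\in[1/4,3/4]^{n_1\times p}$ such that:*

*(a) $\|Bu\|_2^2\ge\gamma n\|u\|_2^2$ for all $u$ as in Definition 1;*

*(b) $\|B(\bar e_T-\bar e_{T'})\|_2^2\le256\gamma n/j$ whenever $1\le j\le k$ and $|T|,|T'|\ge j$.*

*Proof.* Let $N=\lfloor n_1/2\rfloor\in[n/5,n/2]$. By the restricted isometry property of random sign matrices [15], if $N\ge CkL_k$ there is $G\in\{\pm1\}^{N\times p}$ with
$$0.9\sqrt N\|z\|_2\le\|Gz\|_2\le1.1\sqrt N\|z\|_2\quad\text{for all $5k$-sparse }z.$$
This applies when $C_0$ is large. For each row $G_i$, give $B$ the two rows $\frac12\mathbf 1^\top\pm\sqrt{50\gamma}\,G_i$. If $n_1$ is odd, add the row $\frac12\mathbf 1^\top$. The entries lie in $[1/4,3/4]$, and
$$\|Bu\|_2^2=\frac{n_1}4(\mathbf 1^\top u)^2+100\gamma\|Gu\|_2^2.$$

For (a), split $S^c$ into blocks $S_1,S_2,\dots$ of size $4k$, in decreasing order of $|u_j|$. Let $z=u_{S\cup S_1}$. Then
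$$\sum_{l\ge2}\|u_{S_l}\|_2\le\frac{\|u_{S^c}\|_1}{2\sqrt k}\le\frac{\|z\|_2}2.$$
Thus $\|u\|_2\le1.5\|z\|_2$ and $\|Gu\|_2\ge0.35\sqrt N\|z\|_2$. It follows that $\|Gu\|_2^2\ge N\|u\|_2^2/20$, which gives (a).

For (b), $\bar e_T$ is the average of the vectors $\bar e_{T''}$ over the $j$-subsets $T''$ of $T$. Hence $\|G\bar e_T\|_2\le1.1\sqrt{N/j}$, and likewise for $T'$. Since $\mathbf 1^\top(\bar e_T-\bar e_{T'})=0$, (b) follows. ∎

**Lemma 4.** *Assume (6), and let $1\le j<k$. Take $A=B$ with $n_1=n$, and $\lambda_{0,i}=\Lambda-s$. For every estimator $\widetilde w$ there is a signal $w^\star$ such that the instance lies in $\mathcal P$ and, with probability at least $1/2$,*
$$\|\widetilde w-w^\star\|_2^2\ge c\min\Big\{\frac{s^2}j,\ \frac{\Lambda jL_j}{\gamma n}\Big\}.$$

*Proof.* Since $j\le(p-1)/8$, the sparse Varshamov–Gilbert lemma [16] gives a family $\mathcal T$ of $j$-subsets of $\{2,\dots,p\}$ with pairwise symmetric differences at least $j/2$ and
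$$\log|\mathcal T|\ge\frac j8\log\Big(1+\frac{p-1}{2j}\Big).$$
For $C_0$ large, this is at least $\max\{c_2jL_j,\,4\log2\}$.

Let $x=\min\{s,\ c_3j\sqrt{\Lambda L_j/(\gamma n)}\}$ and $w_T=(s-x)e_1+x\bar e_T$ for $T\in\mathcal T$. All rates are at least $\Lambda/4\ge h$, so these instances lie in $\mathcal P$. Distinct signals are at squared distance at least $x^2/(2j)$.

The Kullback–Leibler divergence of $\operatorname{Poisson}(\mu)$ from $\operatorname{Poisson}(\mu')$ is at most $(\mu-\mu')^2/\mu'$. By Lemma 3(b), the divergence between any two of the observation laws is at most
$$\frac{1024\gamma nx^2}{\Lambda j}\le1024c_3^2\,jL_j.$$
For $c_3$ small, this is at most $\frac14\log|\mathcal T|$. By Fano's inequality, the error is then at least half the minimum separation, with probability at least $1/2$, under some $w_T$. ∎

### D. Proof of Theorem 3

The lower bound is Lemma 4. Taking $j=k-1$ gives the lower half of the last assertion.

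For the upper bound, let $\epsilon^2=64\Lambda kL_k$. Choose a maximal subset $\mathcal N$ of the $k$-sparse vectors in $\mathcal W$ whose images under $A$ are pairwise at least $\epsilon$ apart. Let $\widetilde w$ minimize $\|y-\lambda(w)\|_2$ over $\mathcal N$. By maximality, some $w_0\in\mathcal N$ has $\|A(w_0-w^\star)\|_2\le\epsilon$.

Consider $w\in\mathcal N$ such that $d=A(w-w_0)$ has $\|d\|_2\ge4\epsilon$. If $\widetilde w=w$, then
$$\langle y-\lambda(w^\star),d\rangle\ge\tfrac12\|d\|_2^2-\epsilon\|d\|_2\ge\tfrac14\|d\|_2^2.$$
Since $|d_i|\le\Lambda$, the log moment generating function of the left side at $\theta=1/(8\Lambda)$ is at most $\Lambda\theta^2\|d\|_2^2$. Therefore
$$\Pr(\widetilde w=w)\le\exp\big(-\|d\|_2^2/(64\Lambda)\big).$$

A volume comparison in the span of each set of $k$ columns shows that at most $\binom pk(2l+3)^k$ points of $\mathcal N$ have $\|d\|_2\le(l+1)\epsilon$. Also $\binom pk\le e^{2kL_k}$. For integers $l\ge4$, it follows that
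$$\Pr\big(l\epsilon\le\|A(\widetilde w-w_0)\|_2<(l+1)\epsilon\big)\le\big[(2l+3)e^{2-l^2}\big]^{kL_k}\le(2l+3)e^{2-l^2}.$$
Summing over $l$ gives $\mathbb E\|A(\widetilde w-w^\star)\|_2^2\le C\epsilon^2$, and Lemma 1 finishes the proof. ∎

### E. Proof of Corollary 1

Since $\theta\le e^\theta-1$, the variables $y_i+\Lambda$ satisfy (5) with rates $\lambda_i+\Lambda$. Theorem 1 therefore applies to $\widehat w_{\rm sh}$, with $(\Lambda,h)$ replaced by $(2\Lambda,\Lambda)$. Let $D'$ be the resulting effective dimension, and let $L'=L_{D'}$. Then
$$D'\le\frac{2kL'}\gamma,\qquad D'^2\le\frac{s^2nL'}\Lambda.\tag{18}$$
Either $D'<k/\gamma$ or $L'\le\log(e+\gamma p/k)$. In both cases $D'\le(2k/\gamma)\log(e+\gamma p/k)$, and (3) gives the first claim.

For the second claim, take $j=\min\{k-1,\lceil D'/L'\rceil\}$. By (18), $jL'\ge\gamma D'/4$. Hence $jL_j\ge\gamma D'/4$, because either $j>D'$ or $L_j\ge L'$. Again by (18),
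$$\frac{s^2}j\ge\frac12\min\Big\{s^2,\frac{s^2L'}{D'}\Big\}\ge\frac12\min\Big\{s^2,\frac{\Lambda D'}n\Big\}.$$
Lemma 4 gives $\mathcal R^\star\ge c\min\{s^2,\Lambda D'/n\}$. Theorem 1 bounds the risk of $\widehat w_{\rm sh}$ by $C\min\{s^2,\Lambda D'/(\gamma n)\}$, and the claim follows. ∎
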